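\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\b{{\bf b}} \def\x{{\bf x}} \def\y{{\bf y}} \def\s{{\bf s}}
\def\X{{\bf X}} \def\C{{\bf C}} \def\I{{\bf I}} \def\0{{\bf 0}}
\def\eps{\boldsymbol{\epsilon}}
\def\AM{{\mathcal A}} \def\RB{{\mathbb R}}
\def\EP{\mathsf{EP}} \def\GIG{\mathsf{GIG}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}

\title{EP-GIG Penalties and an Elementary Proof of Their Complete Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Wang, Liu and Jordan showed that the penalty induced by an EP-GIG prior has a
completely monotone derivative. Their proof rests on Grosswald's theorem on quotients of
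Bessel functions. We give a proof that uses only one-variable calculus and covers all
parameter values at once. One integration by parts yields a Riccati equation. After $n$
differentiations, this equation says that a positive multiple of the $n$th derivative,
taken with the conjectured sign, decreases to zero. The same equation supplies the
estimate behind the oracle property of the associated one-step estimator. We prove that
property too, after correcting one of its rate conditions.
\end{abstract}

\noindent{\bf Keywords:} sparsity priors, generalized inverse Gaussian distributions,
completely monotone functions, Riccati equations, oracle properties.

\section{Introduction}

We consider estimators of a sparse regression vector $\b=(b_1,\dots,b_p)^T$ that solve
\[
\min_{\b}\;\Big\{\|\y-\X\b\|^2+\lambda\sum_{j=1}^p\Phi(|b_j|^q)\Big\},
\]
where $\Phi(|b|^q)=-\log p(b)$ for a prior density $p$. The derivative $\Phi'$ provides
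the weights in iteratively re-weighted algorithms. When $\Phi'$ is completely monotone,
the penalty also belongs to the theory of Bernstein functions and subordinators
\citep{PolsonScott,Zhang13}.

\citet{ZWLJ} introduced the EP-GIG priors, in which the scale of an exponential power (EP)
distribution has a generalized inverse Gaussian (GIG) law. Their central structural result,
in Section~3.4 of their paper, is that $\Phi'$ is completely monotone for every prior in the
family. This is the main theorem treated here. They reduce it to the complete
monotonicity of
\begin{equation}\label{eqn:Q}
Q_\nu(x)=\frac{K_{\nu-1}(\sqrt x)}{\sqrt x\,K_\nu(\sqrt x)},\qquad x>0,
\end{equation}
which they quote from \citet{Grosswald} for $\nu\ge0$ and extend to $\nu<0$ by a
recurrence. The difficulty thus lies in Grosswald's theorem, which is the fact behind the
infinite divisibility of Student's $t$-distribution.

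Several proofs of that theorem are known. Grosswald represented $Q_\nu$ as a Stieltjes
transform. \citet{Ismail} shortened the argument by means of the Stieltjes representation
and inversion theorems, and treated all real orders. This route needs the location of the
complex zeros of $K_\nu$, its asymptotics in sectors, and its values on the imaginary axis.
Stieltjes methods remain in use in recent work \citep{BPSV}. A second route identifies the
underlying law as a hitting time of a diffusion \citep{Kent,BBH} or as an exponential
functional of Brownian motion \citep{Dufresne}. A third invokes the theorem that
hyperbolically completely monotone densities are generalized gamma convolutions
\citep{Bondesson}.

Closest in spirit to our argument are \citet{HartmanWatson} and \citet{Hartman}, who
developed general theorems on solutions of linear differential equations that are
completely monotone in a parameter. The idea of reading such signs from a differential
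equation is theirs. We have not compared their proofs with ours line by line, and the
induction below may be implicit in that theory. Riccati equations are also a familiar
source of inequalities for Bessel quotients \citep{Segura,Salazar}. In particular,
\citet{BariczPrabhu} differentiate the Riccati equation of $I_{\nu+1}/I_\nu$ in the order
$\nu$, and then use a squared Bessel function as an integrating factor.

In this paper we differentiate the Riccati equation in its own variable, to every order.
The proof works directly with the mixing integral. It uses no complex analysis, stochastic
process, representation theorem or general theory of differential equations, and no
property of Bessel functions beyond their defining integral. The results are as follows.

\begin{enumerate}
\item Theorem~\ref{thm:main} is the complete monotonicity theorem, with strict
inequalities. Its proof is contained in Appendices~\ref{app:prelim} and~\ref{app:main},
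and its core is the single identity~\eqref{eqn:key}.
\item Theorem~\ref{thm:oracle} gives the oracle properties of the one-step estimator.
Proposition~\ref{pro:counter} shows that one of the two sets of rate conditions stated by
\citet{ZWLJ} has to be strengthened.
\end{enumerate}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:epgig} states the main theorem,
Section~\ref{sec:oracle} turns to the estimator, and Section~\ref{sec:concl} concludes.
The proofs are collected in Appendix~\ref{app:proof}.

\section{Preliminaries}\label{sec:prelim}

We recall the two distributions from which the prior is built.

\subsection{Exponential Power Distributions}

For $\eta>0$ and $q>0$, the centered EP density is
\[
\EP(b|0,\eta,q)=\frac{\eta^{-1/q}}{2^{1+1/q}\,\Gamma(1+1/q)}
\exp\Big(-\frac{|b|^q}{2\eta}\Big),\qquad b\in\RB .
\]
It is Gaussian for $q=2$ and Laplace for $q=1$.

\subsection{Generalized Inverse Gaussian Distributions}

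For $\nu\in\RB$ and $z>0$, put
\begin{equation}\label{eqn:F}
F_\nu(z)=\int_0^\infty t^{\nu-1}e^{-t-z/t}\,dt=2z^{\nu/2}K_\nu(2\sqrt z).
\end{equation}
The second equality is the usual integral formula for the modified Bessel function
$K_\nu$, and may be taken as its definition. For $\alpha,\beta>0$ and $\gamma\in\RB$, the
GIG density is
\[
\GIG(\eta|\gamma,\beta,\alpha)=
\frac{(\alpha/\beta)^{\gamma/2}}{2K_\gamma(\sqrt{\alpha\beta})}\,
\eta^{\gamma-1}e^{-(\alpha\eta+\beta/\eta)/2},\qquad \eta>0 .
\]
With the appropriate normalizing constants, the family also contains the gamma laws
($\beta=0$, $\gamma>0$) and the inverse gamma laws ($\alpha=0$, $\gamma<0$).

\section{EP-GIG Distributions}\label{sec:epgig}

The EP-GIG density is the mixture
\[
p(b)=\int_0^\infty \EP(b|0,\eta,q)\,\GIG(\eta|\gamma,\beta,\alpha)\,d\eta .
\]
Throughout this section, $\nu=\gamma-1/q$.

\subsection{Marginal Priors and Posteriors}

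As a function of $(b,\eta)$, the integrand is proportional to
$\eta^{\nu-1}\exp\{-(\alpha\eta+(\beta+|b|^q)/\eta)/2\}$. Hence the posterior of $\eta$ is
$\GIG(\eta|\nu,\beta+|b|^q,\alpha)$. For $\alpha>0$, the substitution $t=\alpha\eta/2$
gives
\begin{equation}\label{eqn:density}
p(b)=c\,F_\nu\Big(\frac{\alpha(\beta+|b|^q)}{4}\Big),
\end{equation}
where $c>0$ does not depend on $b$. These are the conjugacy property and the density
formula of \citet{ZWLJ}.

\subsection{From Priors to Penalties}

Define $\Phi$ on $(0,\infty)$ by $\Phi(|b|^q)=-\log p(b)$. A smooth function $f$ on
$(0,\infty)$ is called \emph{completely monotone} if $(-1)^nf^{(n)}\ge0$ for every
$n\ge0$.

\begin{theorem}\label{thm:main}
Let $\alpha,\beta,q>0$ and $\gamma\in\RB$. Then $\Phi'$ is completely monotone, and in
fact
\[
(-1)^n\,\Phi^{(n+1)}(s)>0\qquad\text{for all } s>0 \text{ and } n\ge0 .
\]
If $q\le1$, then $-\log p(b)$ is strictly concave in $|b|$ on $(0,\infty)$. Both
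conclusions also hold for gamma and inverse gamma mixing laws.
\end{theorem}

The proof studies $g(z)=-zF_\nu'(z)/F_\nu(z)$, which satisfies $zg'=g^2+\nu g-z$. In the
$n$th derivative of this equation, the terms containing $g^{(n)}$ or $g^{(n+1)}$ combine
into an exact derivative. The other terms all have one sign, which is known from the lower
orders.

\section{Oracle Properties}\label{sec:oracle}

We now take $q=1$ and adopt the setting of \citet[Section~5.2]{ZWLJ}. Let
$y_i=\x_i^T\b^*+\epsilon_i$, where $\x_1,\x_2,\ldots\in\RB^p$ are fixed and the
$\epsilon_i$ are i.i.d.\ with mean $0$ and variance $\sigma^2$. Let $\X$ have rows
$\x_1^T,\dots,\x_n^T$, and assume that $\X^T\X/n$ tends to a positive definite matrix
$\C$. Put $\AM=\{j:b_j^*\ne0\}$, and let $\C_{11}$ be the block of $\C$ indexed by $\AM$.

Given an initial estimator with $\sqrt n(\b^{(0)}-\b^*)=O_p(1)$ and positive sequences
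$\alpha_n,\beta_n,\lambda_n$, the one-step estimator is
\[
\hat\b=\argmin_{\b}\Big\{\|\y-\X\b\|^2+\lambda_n\sum_{j=1}^p\omega_j|b_j|\Big\},
\qquad
\omega_j=\frac{Q_{\gamma-1}\big(\alpha_n(\beta_n+|b_j^{(0)}|)\big)}
{Q_{\gamma-1}\big(\alpha_n(\beta_n+1)\big)} .
\]
We write $\AM_n=\{j:\hat b_j\neq0\}$.

\begin{theorem}\label{thm:oracle}
Suppose that $\liminf\alpha_n/\sqrt n>0$, $\alpha_n\beta_n=O(1)$,
$\lambda_n/\sqrt n\to0$ and $\lambda_n/n^{1/4}\to\infty$. Then
\begin{enumerate}
\item[\emph{(1)}] $P(\AM_n=\AM)\to1$;
\item[\emph{(2)}] $\sqrt n(\hat\b_\AM-\b^*_\AM)\to_d N(\0,\sigma^2\C_{11}^{-1})$.
\end{enumerate}
\end{theorem}

\citet{ZWLJ} state these conclusions in two regimes, both with
$\alpha_n\beta_n\to c_2\in(0,\infty)$ and $\lambda_n/\sqrt n\to0$. One has
$\alpha_n/\sqrt n\to c_1\in(0,\infty)$ and $\lambda_n/n^{1/4}\to\infty$, and is contained
in Theorem~\ref{thm:oracle}. The other has $\alpha_n/n\to c_1$ and asks only that
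$\lambda_n\to\infty$. Theorem~\ref{thm:oracle} covers it when
$\lambda_n/n^{1/4}\to\infty$, and this extra condition cannot be dropped.

\begin{proposition}\label{pro:counter}
There is a model as above, with $\alpha_n=n$, $\beta_n=1/n$ and $\lambda_n=\log n$, in
which $P(\AM_n=\AM)\to0$ along a subsequence.
\end{proposition}

\section{Conclusions}\label{sec:concl}

The complete monotonicity theorem for EP-GIG penalties follows from a Riccati equation and
an induction, with no case distinction on $\nu$. The same argument proves the theorem of
Grosswald and Ismail that $Q_\nu$ is completely monotone for every real $\nu$. It does not
produce their explicit Stieltjes representation, which the results on penalties do not
need.

\appendix

\section{Proofs}\label{app:proof}

\subsection{Mathematical Preliminaries}\label{app:prelim}

Fix $\nu\in\RB$. Differentiation under the integral in \eqref{eqn:F} is justified by
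dominated convergence, and gives $F_\nu'=-F_{\nu-1}$. On $(0,\infty)$ we set
\[
F=F_\nu,\qquad h=-F'/F,\qquad g(z)=z\,h(z).
\]
These three functions are smooth and positive.

\begin{lemma}\label{lem:riccati}
The function $g$ satisfies
\begin{equation}\label{eqn:riccati}
zg'=g^2+\nu g-z .
\end{equation}
Moreover, $z^aF(z)^2g^{(n)}(z)\to0$ as $z\to\infty$, for all $a\in\RB$ and $n\geq0$.
\end{lemma}

\begin{proof}
The function $t^{\nu-1}e^{-t-z/t}$ vanishes at both ends of $(0,\infty)$. Integrating its
$t$-derivative gives $(\nu-1)F_{\nu-1}-F_\nu+zF_{\nu-2}=0$, that is,
$zF''=F+(\nu-1)F'$. Therefore
\[
zg'=g+g^2-z^2F''/F=g+g^2-z+(\nu-1)g,
\]
which is \eqref{eqn:riccati}.

By the Cauchy--Schwarz inequality, $F_{\nu-1}^2\le F_\nu F_{\nu-2}$, so $h'\le0$ and
$0<g(z)\le h(1)z$ for $z\ge1$. By \eqref{eqn:riccati}, each $g^{(n)}$ is a polynomial in
$g$, $z$ and $1/z$. Hence it grows at most like a power of $z$. On the other hand,
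$e^{-z/t}\le m!\,(t/z)^m$ gives $F(z)\le m!\,\Gamma(\nu+m)z^{-m}$ for every integer
$m>|\nu|$. So $F$ decays faster than any power of $z$.
\end{proof}

\begin{lemma}\label{lem:signs}
On $(0,\infty)$ we have $(-1)^{n-1}g^{(n)}>0$ for all $n\ge1$, and $(-1)^nh^{(n)}>0$ for
all $n\ge0$.
\end{lemma}

\begin{proof}
Put $v_n=(-1)^{n-1}g^{(n)}$. Differentiating \eqref{eqn:riccati} $n$ times by Leibniz's
rule and multiplying by $(-1)^{n-1}$, we get
\[
zv_n'+(n-\nu-2g)v_n=-r_n,\qquad\text{where}\quad
r_1=1,\quad r_n=\sum_{k=1}^{n-1}\binom nk v_kv_{n-k}\quad(n\ge2).
\]
Since $-2g=z(F^2)'/F^2$, this is the same as
\begin{equation}\label{eqn:key}
\big(z^{n-\nu}F^2v_n\big)'=-z^{n-\nu-1}F^2r_n .
\end{equation}
Assume that $v_k>0$ for $1\le k<n$, which is vacuous for $n=1$. Then $r_n>0$, so
$z^{n-\nu}F^2v_n$ is strictly decreasing. It tends to $0$ at infinity by
Lemma~\ref{lem:riccati}, and is therefore positive. By induction, $v_n>0$ for all $n\geq1$.

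To pass to $h=g/z$, fix $z>0$ and let $T_n$ be the Taylor polynomial of $g$ of order $n$
at $z$. Leibniz's rule gives
\[
(-1)^nh^{(n)}(z)=\frac{n!}{z^{n+1}}\sum_{k=0}^n\frac{g^{(k)}(z)}{k!}(-z)^k
=\frac{n!}{z^{n+1}}\,T_n(0).
\]
For $0<x<z$, Taylor's theorem provides $\xi\in(x,z)$ with
\[
T_n(x)=g(x)+v_{n+1}(\xi)\frac{(z-x)^{n+1}}{(n+1)!}>0 .
\]
Letting $x\downarrow0$ shows that $T_n(0)\ge0$ for every $n$. Finally,
$T_n(0)=T_{n+1}(0)+v_{n+1}(z)z^{n+1}/(n+1)!>0$.
\end{proof}

The second paragraph of this proof verifies the standard fact that $g(z)/z$ is completely
monotone when $g$ is a Bernstein function \citep{SSV}. The statement about $g$ is also
known in itself: for $\nu>0$ it expresses the self-decomposability of the inverse gamma law
\citep{Halgreen}.

\subsection{The Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\alpha>0$ and $\beta\ge0$. By \eqref{eqn:density},
$\Phi(s)=-\log c-\log F(\alpha(\beta+s)/4)$. Lemma~\ref{lem:signs} then gives
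\[
(-1)^n\Phi^{(n+1)}(s)=\Big(\frac\alpha4\Big)^{n+1}(-1)^n\,
h^{(n)}\Big(\frac{\alpha(\beta+s)}4\Big)>0 .
\]
In the inverse gamma case we have $\alpha=0$ and $\nu<0$. The mixing integral is then
proportional to $(\beta+|b|^q)^\nu$, so $\Phi'(s)=|\nu|/(\beta+s)$ and the same signs hold.
For $0<q\le1$ and $r>0$, it follows that
\[
\frac{d^2}{dr^2}\Phi(r^q)=q^2r^{2q-2}\,\Phi''(r^q)+q(q-1)r^{q-2}\,\Phi'(r^q)<0 .
\]
This completes the proof. \qed

\subsection{The Proof of Theorem~\ref{thm:oracle}}

Take $\nu=\gamma-1$ and write $Q=Q_\nu$. By \eqref{eqn:Q} and \eqref{eqn:F},
$Q(x)=h(x/4)/2$, so $Q$ is positive and decreasing. Equation \eqref{eqn:riccati} reads
$g'=zh^2+\nu h-1$, while Lemma~\ref{lem:signs} gives $0<g'=h+zh'<h$. Thus
\[
1-\nu h<zh^2<1+(1-\nu)h .
\]
As $h$ is bounded on $[1,\infty)$, this forces first $h\to0$ and then $zh^2\to1$ as
$z\to\infty$. Hence $\sqrt x\,Q(x)\to1$. By continuity, $\sqrt x\,Q(x)$ lies between two
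positive constants on each half-line $[x_0,\infty)$ with $x_0>0$.

We next estimate the weights. The hypotheses give $\alpha_n\to\infty$ and
$\beta_n=O(n^{-1/2})$. For $j\in\AM$, it follows that $\omega_j\to_p|b_j^*|^{-1/2}$. For
$j\notin\AM$, fix $M>0$. The numbers $\alpha_n(\beta_n+M/\sqrt n)$ are bounded away from
zero. So, for large $n$, on the event $\sqrt n|b_j^{(0)}|\le M$ we have
\[
\omega_j\ \ge\ \frac{Q(\alpha_n(\beta_n+M/\sqrt n))}{Q(\alpha_n(\beta_n+1))}
\ \ge\ c_M\Big(\frac{\beta_n+1}{\beta_n+M/\sqrt n}\Big)^{1/2}\ \ge\ c_M'\,n^{1/4},
\]
with positive constants $c_M,c_M'$. The probability of this event can be made arbitrarily
close to one by the choice of $M$. Consequently,
\begin{equation}\label{eqn:weights}
\lambda_n\omega_j/\sqrt n\to_p0\quad(j\in\AM),\qquad
\lambda_n\omega_j/\sqrt n\to_p\infty\quad(j\notin\AM).
\end{equation}

These are the two conditions behind the adaptive lasso theorem of \citet{Zou}. We finish
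by exhibiting the minimizer, a device used by \citet{ZhaoYu} and \citet{Wainwright}. The
convergence of $\X^T\X/n$ implies $\|\x_n\|^2/n\to0$, and hence
$\max_{i\le n}\|\x_i\|^2/n\to0$. Lindeberg's theorem therefore gives
$\X^T\eps/\sqrt n\to_dN(\0,\sigma^2\C)$.

Let $\s=(\omega_j\sgn b_j^*)_{j\in\AM}$. Define $\tilde\b$ to be zero off $\AM$, with
\[
\tilde\b_\AM=\b^*_\AM+(\X_\AM^T\X_\AM)^{-1}\big(\X_\AM^T\eps-\lambda_n\s/2\big),
\]
where $\X_\AM$ consists of the columns $\X_j$ with $j\in\AM$. By \eqref{eqn:weights},
$\sqrt n(\tilde\b_\AM-\b_\AM^*)\to_dN(\0,\sigma^2\C_{11}^{-1})$. In particular, $\tilde\b$
has the same signs as $\b^*$ with probability tending to one, and
$\X^T(\y-\X\tilde\b)=O_p(\sqrt n)$. By construction and by \eqref{eqn:weights}, with
probability tending to one we then have
\[
2\X_j^T(\y-\X\tilde\b)=\lambda_n\omega_j\sgn\tilde b_j\quad(j\in\AM),\qquad
|2\X_j^T(\y-\X\tilde\b)|<\lambda_n\omega_j\quad(j\notin\AM).
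\]
These relations say that $\0$ is a subgradient of the objective at $\tilde\b$. The
objective is strictly convex for large $n$, so $P(\hat\b=\tilde\b)\to1$. Both assertions
follow. \qed

\subsection{The Proof of Proposition~\ref{pro:counter}}

Let $p=2$ and $\b^*=(1,0)^T$, and let the errors be standard normal. Let $\x_i$ cycle
through the four vectors $(\pm1,\pm1)^T$, and let $\b^{(0)}$ be the least squares
estimator. Choose $\gamma=3/2$. Since $K_{-1/2}=K_{1/2}$, we have $Q_{1/2}(x)=x^{-1/2}$,
and so $\omega_2\le(2/|b_2^{(0)}|)^{1/2}$.

When $4$ divides $n$, we have $\X^T\X=n\I$, and $Z=\sqrt n\,b_2^{(0)}$ is standard normal.
The objective separates by coordinates, and $\hat b_2\ne0$ exactly when
$2n|b_2^{(0)}|>\lambda_n\omega_2$. This holds whenever
\[
|Z|^{3/2}>\frac{\lambda_n}{\sqrt2\,n^{1/4}} .
\]
For $\lambda_n=\log n$ the right side tends to zero. Thus $P(\hat b_2\neq0)\to1$ along the
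multiples of $4$, although $b_2^*=0$. \qed

\end{document}
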